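# How Long Does a Whole Dataset Take to Escape Cold Start? Tight Rates on the $J_Q$ Continuum under Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning models are trained on many examples at once, and progress on one example can lower the success probability of another. For a single example, Lin and Ie (2026) proved that gradient flow on the Tsallis loss $J_Q$ escapes from success probability $p_0$ in time $\Theta(p_0^{-(1-q)})$ for $q<1$ and $\Theta(\log(1/p_0))$ for $q=1$. They left matching upper bounds for several examples open. We determine the worst-case time for all $N$ examples to escape, over all smooth models whose logit kernel has spectrum in $[c^2,C^2]$. The kernel may change arbitrarily during training. Escape in time polynomial in $1/p_0$ is guaranteed if and only if
$$q>q_c=1-\frac{2cC}{(C^2-c^2)\sqrt{N-1}}.$$
For $q_c<q<1$, the worst-case degree of the polynomial is
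$$\frac{(1-q)(1-q_c)}{q-q_c}\,\exp\big(\Theta(N^{\beta})\big),\qquad \beta=\frac{C^2+c^2}{(C+c)^2}.$$
If the kernel is constant, the last factor drops to $\Theta(\sqrt N)$. At $q=1$ the worst-case time is $\Theta(N^{1+\beta}\log(1/p_0))$, with the same $\beta$.

## 1 Introduction

The $J_Q$ family of Lin and Ie (2026) connects reinforcement learning from verifiable rewards ($q=0$) with maximum marginal likelihood ($q=1$). Its *commitment* $q$ multiplies the gradient of an example with success probability $P$ by $P^{-q}$. Their main theorem shows that this factor sets the time needed to leave a cold start, provided the score is bounded above and below.

That theorem concerns one example. Lin and Ie extend its lower bound to a dataset and ask whether the kernel between examples can supply matching upper bounds. The difficulty is that the examples being learned can push the others further down. Each escape may then leave a colder start for the next.

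We answer the question in the worst case over models with a well-conditioned kernel. The single-example rate remains correct for the first example to escape. The time for the whole dataset follows a different law, with a critical commitment and an exponent that grows with the number of examples.

**Contributions.** **(1) A sharp critical commitment** (Theorems 3.2 and 3.3). Above $q_c$, every admissible model solves every example in time polynomial in $1/p_0$. Below $q_c$, an example can be lost permanently. **(2) Tight escape rates for a dataset** (Theorems 3.3 and 3.4). Upper and lower bounds identify the exponent $\beta$ exactly, both for $q<1$ and at $q=1$. **(3) The cost of a changing kernel** (Proposition 3.5). The growth of the escape exponent with $N$ is stretched-exponential for general models and of order $\sqrt N$ for linear ones.

## 2 Setup and the Kernel Condition

Let $P_i(\theta)=\sum_z p_\theta(z,y_i^*\mid x_i^*)\in(0,1)$ be the success probability of example $i$, marginalized over rationales $z$. We assume that each $P_i$ is twice continuously differentiable and place no restriction on the architecture. For $q\in[0,1]$, put $\alpha=1-q$ and
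$$J_Q=\frac1N\sum_{i=1}^N\frac{1-P_i^{\alpha}}{\alpha},$$
where the summand is $-\log P_i$ at $q=1$. We study the flow $\dot\theta=-\nabla J_Q$.

**Logits and the kernel.** Write $P_i=\sigma(f_i)$, where $\sigma$ is the sigmoid, and let $K_{ij}=\langle\nabla f_i,\nabla f_j\rangle$ be the tangent kernel (Jacot et al., 2018). The chain rule gives
$$\dot f=\frac1N K\omega,\qquad \omega_i=w(f_i),\qquad w(x)=\sigma(x)^\alpha\sigma(-x).\tag{1}$$
The function $\log w$ is 1-Lipschitz. Our hypothesis is that, for constants $0<c<C$,
$$c^2I\preceq K(\theta(t))\preceq C^2I\quad\text{along the trajectory.}\tag{2}$$
The score of example $i$ is $\nabla\log P_i=(1-P_i)\nabla f_i$. So for $N=1$ and $P_1\le1/2$, condition (2) is the two-sided score bound of Lin and Ie, up to a factor of 2.

**Constants.** Define
$$\tau=\tan\phi=\frac{C^2-c^2}{2cC},\qquad \gamma=\frac{2cC}{(C+c)^2},\qquad \beta=1-\gamma\in(\tfrac12,1),$$
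with $\phi\in(0,\pi/2)$. These satisfy
$$\tau^2\gamma^2=1-2\gamma=\beta^2\sin^2\phi.\tag{3}$$
For $N\ge2$, let $q_c=1-1/(\tau\sqrt{N-1})$ and
$$\lambda=\alpha\tau\sqrt{N-1}=\frac{1-q}{1-q_c}.$$
Thus $q>q_c$ exactly when $\lambda<1$.

**Escape time.** Fix $\delta\in(0,1)$. The escape time $T$ of a trajectory is the first time at which $P_i\ge\delta$ for all $i$. Let $T_q^*(p_0)$ be the supremum of $T$ over all models and initializations that satisfy (2) and have $\min_iP_i(0)\ge p_0$. Put $L=\log(1/p_0)$.

From here on, $O$, $\Omega$, $\Theta$ and $o$ refer to $p_0\to0$ with $N,q,c,C,\delta$ fixed, uniformly over models. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend **only on $C/c$**.

**Gradient geometry.** Condition (2) confines the velocity of the logits to a cone around $\omega$. This is a form of the inequality of Kantorovich (1948).

**Lemma 2.1 (Cone of velocities).** *Under (2),*
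$$\dot f=\nu\frac{\omega}{\|\omega\|}+z,\qquad z\perp\omega,\qquad\|z\|\le\tau\nu,\qquad \frac{c^2\|\omega\|}{N}\le\nu\le\frac{C^2\|\omega\|}{N}.$$

## 3 Commitment Dynamics under Interference

**The first escape.** We begin with the part of the single-example theorem that survives unchanged. All proofs for this section are in Appendix B.

**Proposition 3.1 (First escape).** *Suppose that $P_i(0)=p_0$ for all $i$, that $\delta\le1/2$, and that (2) holds until some example reaches $\delta$. This first happens at time $\Theta(p_0^{-(1-q)}/(1-q))$ for $q<1$ and $\Theta(\log(1/p_0))$ for $q=1$.*

The case $N=1$ and the lower bound for general $N$ are due to Lin and Ie. In the rest of the paper, $N\ge2$.

**Why a critical $q$ appears.** Suppose $N-1$ examples are solved and their logits rise together by one unit. Their weights shrink by a factor $e^{-1}$. Lemma 2.1 allows the last logit to fall by $\tau\sqrt{N-1}$ in the meantime, which shrinks its weight by $e^{-\lambda}$. If $\lambda>1$, the last example receives an ever smaller share of the gradient.

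We call a model *linear* if $f$ is affine in $\theta$, so that $K$ is constant.

**Theorem 3.2 (Low commitment can lose an example).** *Linear models witness the following bounds.*

1. *If $q<q_c$, then $T_q^*(p_0)=\infty$ for all small $p_0$, and one success probability can tend to zero.*
2. *If $q=q_c$, then $\log T^*_q(p_0)/L\to\infty$.*
3. *If $q_c<q<1$, then*
$$\frac{\log T_q^*(p_0)}{L}\ge\frac{1-q}{1-\lambda}\big(1+\tau\sqrt{N-1}\big)-o(1).$$

**Escape rates for a dataset.** Our main theorem shows that this threshold is sharp even when the kernel changes, and it gives the rate above the threshold.

**Theorem 3.3 (Tight escape rates for a dataset).** *Let $q\in[0,1)$ with $q>q_c$. Then $T_q^*(p_0)$ is finite. Define $\Gamma$ by*
$$T_q^*(p_0)=p_0^{-\frac{1-q}{1-\lambda}\,\Gamma}.\tag{4}$$
*There are $b_1,b_2>0$, depending only on $C/c$, such that for all sufficiently small $p_0$,*
$$\exp(b_1N^\beta)\le\Gamma\le\exp(b_2N^\beta).$$

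**Theorem 3.4 (The density-estimation pole).** *For all sufficiently small $p_0$,*
$$T_1^*(p_0)\asymp\frac{N^{1+\beta}}{c^2}\log\frac1{p_0}.$$

The upper bounds give a time after which every $P_i$ stays at least $\delta$. The lower bounds use models with at most $N+1$ parameters that satisfy (2) at *every* $\theta$ and start with all $P_i=\Theta(p_0)$.

Theorem 3.3 shows how much commitment a dataset needs. To guarantee escape in time $O(1/p_0)$ for large $N$, the largest usable value of $1-q$ satisfies $\log\frac1{1-q}\asymp N^\beta$.

**Where $\beta$ comes from.** The following outline motivates the proofs. Call $(-f_i)_+$ the *depth* of example $i$. If the $j$ shallowest unsolved examples carry the gradient and rise by one unit, the others can be displaced by a vector of norm $\tau\sqrt j$. A sum of the sorted depths with coefficients $a_i$ cannot increase under this move if
$$a_1+\dots+a_j\ge\tau\sqrt j\,\Big(\sum_{i>j}a_i^2\Big)^{1/2}.$$
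For $a_1+\dots+a_j=j^\gamma$, the two sides balance asymptotically when $\tau^2\gamma^2=1-2\gamma$. With $n$ examples left, one escape can then multiply the remaining depths by one plus a term of order $n^{-\gamma}$. Finally, $\sum_{n\le N}n^{-\gamma}\asymp N^\beta$. The lower bound realizes this growth by letting $n-1,n-2,\dots,1$ examples lead in turn before each escape.

**Constant kernels, two examples, and discrete steps.** The stretched-exponential growth requires a changing kernel.

**Proposition 3.5 (Constant kernels and two examples).** *Let $q\in[0,1)$ with $q>q_c$.*

1. *If the supremum defining $T^*_q$ is restricted to linear models, then $\Gamma\asymp\sqrt N$ for all sufficiently small $p_0$.*
2. *For $N=2$, $\Gamma\to1+\tau$, with or without that restriction.*

For instance, take $C=2c$ and $q=0$. One example escapes in time $\Theta(1/p_0)$, whereas the worst case for two examples is $p_0^{-7+o(1)}$.

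**Corollary 3.6 (Discrete steps).** *Suppose the Jacobian of $f$ is Lipschitz and (2) holds at the iterates of full-batch gradient descent. Fix $0<c'<c$ and $C'>C$. There is $\eta_0>0$, independent of $p_0$, such that for step sizes $\eta\le\eta_0$, the upper bounds of Theorems 3.3 and 3.4 hold for $\eta$ times the number of steps. Here $(c',C')$ replaces $(c,C)$ in all constants, including $q_c$.*

## 4 Related Work

The closest result is the cold-start theorem of Lin and Ie (2026). For observed labels, their loss is the generalized cross-entropy of Zhang and Sabuncu (2018).

Schaul et al. (2019) showed that negative interference can force policy gradient to learn one task at a time. They observed experimentally that successive plateaus grow longer, and suggested repeated suppression of the remaining tasks as one cause. Theorem 3.3 quantifies the worst case of this effect under (2). Barakat et al. (2026) study interference between prompts in pass@$k$ optimization.

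He et al. (2026) prove a sharp margin threshold for eventual success on every prompt, for both sampled and mean updates with fixed features. Their criterion for permanent loss compares the tail exponents of solved and unsolved prompts, and Theorem 3.2(1) is an instance of that mechanism. Their guarantee assumes a fixed representation and gives no uniform bound on the waiting time. We use exact gradients and a spectral hypothesis, allow the representation to change, and bound the time from both sides.

Mei et al. (2020) analyze the sensitivity of softmax policy gradient to initialization, and Li et al. (2021) construct tabular MDPs on which it needs exponential time. Our proofs borrow two standard techniques. We parametrize a descent curve by its objective value, as in the Łojasiewicz argument (see Kurdyka, 1998), and at $q=1$ we pass to a fluid limit (see Dai, 1995).

## 5 Conclusion

On a dataset, the rate $p_0^{-(1-q)}$ describes the first escape. In the worst case, the last escape takes polynomial time only above a critical commitment. Its exponent has a simple pole at that threshold and a factor that is stretched-exponential in the number of examples. Maximum marginal likelihood keeps its logarithmic dependence on $1/p_0$ and pays a polynomial price in $N$.

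## A Proofs for Section 2: Setup and the Kernel Condition

*Proof of Lemma 2.1.* The bounds on $\nu=\langle\omega,K\omega\rangle/(N\|\omega\|)$ follow from (2). Since $(K-c^2I)(C^2I-K)\succeq0$,
$$(c^2+C^2)\langle\omega,K\omega\rangle\ge\|K\omega\|^2+c^2C^2\|\omega\|^2\ge2cC\|K\omega\|\|\omega\|.$$
As $\cos\phi=2cC/(c^2+C^2)$, the angle between $\dot f$ and $\omega$ is at most $\phi$. ∎

For $\alpha>0$, we measure progress by $U=\sum_iP_i^\alpha$. It is strictly increasing, because
$$\dot U=\alpha\langle\omega,\dot f\rangle=\alpha\nu\|\omega\|\ge\frac{\alpha c^2}{N}\|\omega\|^2.\tag{5}$$

We will also sort coordinates. Two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree. So at almost every time, a permutation that sorts a vector also carries its derivative to the derivative of the sorted vector. In particular, Lemma 2.1 holds almost everywhere for the sorted logits. Differential inequalities below are meant in this sense.

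## B Proofs for Section 3: Commitment Dynamics under Interference

### B.1 Warm-up: the first escape

Before the first escape, $P_i^\alpha/2\le\omega_i\le P_i^\alpha$. For $\alpha>0$, this gives
$$\frac{\alpha c^2}{4N^2}\le-\frac{d}{dt}\frac1U\le\frac{\alpha C^2}{N}.$$
Initially $U=Np_0^\alpha$, and at the first escape $\delta^\alpha\le U\le N$. Integration proves Proposition 3.1 for $q<1$.

At $q=1$, the sum $-\sum_i\log P_i$ starts at $NL$ and decreases at rate at least $c^2/4$. Each logit has speed at most $C^2$ and must travel $L-O(1)$ to escape. These facts give the two bounds. ∎

### B.2 Proof of Theorem 3.2: Low commitment can lose an example

Let $k=N-1$ and $\mathbf u=(1,\dots,1,0)/\sqrt k$. In the orthonormal basis $(\mathbf u,e_N)$ of their span, set
$$K=\begin{pmatrix}\kappa&-\tau\kappa\\-\tau\kappa&c^2+C^2-\kappa\end{pmatrix},\qquad\kappa=\frac{2c^2C^2}{c^2+C^2}.$$
This matrix has trace $c^2+C^2$ and determinant $c^2C^2$. Let $K=c^2I$ on the orthogonal complement. The model $f(\theta)=f(0)+K^{1/2}\theta$ then satisfies (2).

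Start the last logit at $x_0=\sigma^{-1}(p_0)$ and all others at $x_0+R$, for a constant $R$ chosen below. The first $k$ logits keep a common value $y$. With $x=f_N$ and $r=w(x)/w(y)$,
$$N\dot y=\kappa w(y)\big(1-\tau r/\sqrt k\big),\qquad N\dot x=w(y)\big(-\tau\kappa\sqrt k+(c^2+C^2-\kappa)r\big).$$
Fix $\tau'\in(0,\tau)$ and put $\lambda'=\alpha\tau'\sqrt k$. There is $r_0>0$ such that $r\le r_0$ implies
$$\frac{\kappa w(y)}{2N}\le\dot y\le\frac{\kappa e^{-y}}N,\qquad\frac{dx}{dy}\le-\tau'\sqrt k.$$

We have $w(x)\le e^{\alpha x}$ and $w(y)\ge\frac14\min(e^{\alpha y},e^{-y})$. Choose $R>0$ with $4e^{-\alpha R}<r_0$. Until $r$ first reaches $r_0$, we have $r\le4e^{-\alpha R}$ when $y\le0$, and
$$\log r\le-\alpha(1+\tau'\sqrt k)L+(1-\lambda')y+O(1)\qquad\text{when }y\ge0.$$

If $\lambda>1$, choose $\tau'$ with $\lambda'\ge1$. For small $p_0$, the ratio $r$ never reaches $r_0$. So $y\to\infty$, and $x$ decreases to $-\infty$.

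If $\lambda\le1$, then $r<r_0$ and $x$ decreases until $y$ reaches
$$y_1=\frac{\alpha(1+\tau'\sqrt k)}{1-\lambda'}L-O(1).$$
Since $\frac d{dt}e^y\le\kappa/N$, this takes time $\Omega(e^{y_1})$. Letting $p_0\to0$ and then $\tau'\uparrow\tau$ proves parts 2 and 3. ∎

### B.3 Proof of Theorem 3.3: The lower bound

We first show that any curve strictly inside the cone of Lemma 2.1 can be followed by a gradient flow. A *route* is a continuous, piecewise smooth curve $\xi:[0,S]\to\mathbb R^N$ whose one-sided tangents are nonzero and make an angle strictly less than $\phi$ with $\omega(\xi)$.

**Lemma B.1 (Realizing a route).** *For every route $\xi$, there is a smooth model*
$$f_i(\theta)=c\theta_i+g_i(\theta_0),\qquad\theta=(\theta_0,\dots,\theta_N),$$
*that satisfies (2) at every $\theta$ and has the following property. Under gradient flow from $\theta=0$, the logits start at $\xi(0)$ and traverse a curve $\tilde\xi$ with $\sup_s\|\tilde\xi(s)-\xi(s)\|\le1$, at speed $cC\|\omega\|/N$.*

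*Proof.* By compactness, all the angles are at most some $\phi'<\phi$. Extend $\xi'$ by its endpoint values, mollify it, and integrate from $\xi(0)$. The circular cones are convex and pointed, and their axis $\omega/\|\omega\|$ is uniformly continuous near $\xi$. A sufficiently narrow mollifier therefore gives a smooth route $\tilde\xi$ within distance 1 of $\xi$.

Parametrize this route as $F(t)$ with the stated speed, and put $v=N\dot F-c^2\omega$. The angle condition gives
$$\|v\|^2-(C^2-c^2)\langle v,\omega\rangle=2c^2C^2\|\omega\|^2-(c^2+C^2)\langle N\dot F,\omega\rangle<0.$$
Hence $\psi=v/\sqrt{\langle v,\omega\rangle}$ is well defined and smooth. It satisfies $\|\psi\|^2<C^2-c^2$ and $\psi\langle\psi,\omega\rangle=v$.

Define $\theta(t)$ by $\theta(0)=0$, $\dot\theta_i=c\omega_i/N$ for $i\ge1$, and $\dot\theta_0=\langle\psi,\omega\rangle/N>0$. Since $\theta_0$ is strictly increasing, we may set $g(0)=\xi(0)$ and $g'(\theta_0(t))=\psi(t)$. Extend $g$ smoothly to $\mathbb R$ with $\|g'\|^2\le C^2-c^2$.

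Then $K=c^2I+g'g'^\top$ satisfies (2) everywhere. Also $\frac d{dt}f(\theta(t))=(c^2\omega+v)/N=\dot F$, so $f(\theta(t))=F(t)$. The equations defining $\theta(t)$ are therefore the gradient-flow equations of this model. ∎

**Rounds.** Set
$$H=\frac2{\tau^2\gamma},\qquad b=\frac1{2+H},\qquad D_N=L,\qquad D_{n-1}=(1+bn^{-\gamma})D_n.$$
We build a route in rounds $n=N,\dots,2$, starting from $P_i=p_0$ for all $i$. The following invariant holds at the start of round $n$:

- The $n$ *waiting* examples have a common logit $-D_n+O(1)$.
- Each of the other, *finished*, examples has logit $\alpha D_n+O(1)$ and weight at most that of a waiting example.

Label the waiting examples $1,\dots,n$. We choose a large constant $R$ first and then let $L\to\infty$. We check below that all waiting logits stay at $-\Omega(L)$ during the next two kinds of moves. In that range, $w$ is increasing and $w(x)=(1+o(1))e^{\alpha x}$.

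**Splits.** Suppose examples $1,\dots,j$, the *leaders*, are tied and no waiting example is above them. Put $\zeta=\frac12\sin\phi$. Move each leader with velocity $(1+\zeta)\omega_i$ and every other example with velocity $\omega_i$. The angle with $\omega$ is at most $\arcsin\zeta<\phi$.

Stop when the leaders have risen by $(1+\zeta)R/\zeta$. No other weight exceeds a leader's, because finished examples lie where $w$ is decreasing. So every other logit has risen by at most $R/\zeta$. The leaders are now at least $R$ above the other waiting examples, and at least $R$ above their own level at the start of the round. Thus every nonleader has at most $2e^{-\alpha R}$ times a leader's weight.

**Pushes.** After a split, follow a segment that raises each leader by $h$, lowers the other waiting examples by a vector $E\ge0$, and fixes the finished examples. Along this segment, $\omega$ makes an angle $O(e^{-\alpha R})$ with the indicator vector of the leaders. So the segment is a route for large $R$, provided $\|E\|/(h\sqrt j)$ is below $\tau$ by a margin independent of $R$ and $L$.

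**The moves in round $n$.** For $j=n-1,\dots,1$, make a split with $j$ leaders, followed by the push
$$h=bD_n\gamma j^{-\gamma-1},\qquad E_i=bD_n\,i^{\gamma-1}\big((j+1)^{1-2\gamma}-j^{1-2\gamma}\big)\quad(j<i\le n).$$
We have
$$\sum_{i>j}i^{2\gamma-2}<\frac{j^{2\gamma-1}}{1-2\gamma},\qquad(j+1)^{1-2\gamma}-j^{1-2\gamma}\le(1-2\gamma)j^{-2\gamma}.$$
By (3), it follows that $\|E\|<bD_n\tau\gamma j^{-\gamma-1/2}=\tau h\sqrt j$, as required.

Measure distances in units of $bD_n$. These pushes lower example $i\ge2$ by the telescoping sum $i^{-\gamma}-i^{\gamma-1}$. They raise it by
$$\sum_{j=i}^{n-1}\gamma j^{-\gamma-1}\in\big[i^{-\gamma}-n^{-\gamma},\ i^{-\gamma}-n^{-\gamma}+\gamma i^{-\gamma-1}\big].$$
Its net descent is therefore $n^{-\gamma}-\Delta_i$, where $i^{\gamma-1}\le\Delta_i\le2i^{\gamma-1}$. In particular,
$$\Big(\sum_{i=2}^n\Delta_i^2\Big)^{1/2}<\frac2{\sqrt{1-2\gamma}}=\tau H.$$
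So for large $L$, we can make one more push with a single leader, taking $h=bD_nH$ and $E_i=bD_n\Delta_i+O(1)$. We choose the $O(1)$ terms so that examples $2,\dots,n$ land exactly at $-D_{n-1}$.

The total rise of example 1 is at most
$$bD_n(1+\gamma+H)+O(1)\le(1-b/2)D_n+O(1).$$
This confirms that all waiting logits stayed at $-\Omega(L)$. Finished examples have moved by $O(1)$.

**Restoring the invariant.** The *free flow* $\xi'=\omega(\xi)$ is a route. It increases each $G(\xi_i)$ at unit rate, where $G(x)=\int_0^xds/w(s)$. Note that $G(x)\sim e^x$ as $x\to\infty$, and $G(x)\sim-e^{-\alpha x}/\alpha$ as $x\to-\infty$.

Let $Z=|G(-D_{n-1})|$. Example 1 and all finished examples have $|G|=O(e^{\alpha D_n})=o(Z)$. If $n>2$, run the free flow for time $3Z/4$. These examples then have logit $\alpha D_{n-1}+O(1)$ and weight asymptotic to $4/(3Z)$. The other $n-1$ remain tied, with logit $-D_{n-1}+O(1)$ and weight asymptotic to $4/(\alpha Z)$. Declaring example 1 finished restores the invariant.

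**The last example.** After the pushes of round 2, instead run the free flow for time $e^{y_0}$, where $y_0=\alpha(D_1+D_2)/2$. Now $N-1$ logits equal $y_0+o(1)$, and the last equals $-D_1+o(1)$.

Choose $\tau'\in(0,\tau)$ so that $\lambda'=\alpha\tau'\sqrt{N-1}$ satisfies $1-\lambda'\le2(1-\lambda)$. Raise the first $N-1$ logits by $s$ and lower the last by $\tau'\sqrt{N-1}\,s$, for
$$0\le s\le s_1=\frac{\alpha(D_1-D_2)}{4(1-\lambda')}.$$
The first $N-1$ weights agree up to a factor $1+o(1)$. The ratio of the last weight to any of them is
$$\exp\big(-\alpha(D_1-D_2)/2+(1-\lambda')s+o(1)\big)=o(1).$$
So this segment is a route, and at its end $\|\omega\|=O(e^{-s_1})$.

Apply Lemma B.1 to the whole route. The last logit is $-\Omega(L)$ throughout. Since $\log w$ is 1-Lipschitz, moving one further unit from the endpoint takes time $\Omega(e^{s_1})$. Hence
$$\Gamma\ge\frac{D_1-D_2}{8L}-o(1)=\frac{b\,2^{-\gamma}}8\prod_{n=3}^N(1+bn^{-\gamma})-o(1).$$
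This gives $\log\Gamma\gtrsim N^\beta$ once $N$ exceeds a constant depending only on $C/c$. For smaller $N$, Theorem 3.2(3) gives $\Gamma\ge1+\tau-o(1)$, which suffices. ∎

### B.4 Proof of Theorem 3.3: The upper bound

Sort the logits so that $f_1\ge\dots\ge f_N$, and put $d_i=(-f_i)_+$. Then $d_1\le\dots\le d_N$, and initially $d_N\le L$. A nonnegative vector has nonnegative inner product with $\omega$. So Lemma 2.1 gives
$$\langle e,\dot d\rangle\le\tau\nu\|e\|\qquad\text{for every }e\ge0.\tag{6}$$
The flow can slow down only when $U$ is near an integer. The next lemma quantifies this.

**Lemma B.2 (Weights near a plateau).** *Let $\epsilon>0$. There are $m,R>0$ and $u_0\in(0,1/2)$, depending only on $N,\alpha,\epsilon$, such that the following hold whenever $k\in\{0,\dots,N\}$ and $u=|U-k|\le1/2$.*

*(a) $\|\omega\|\ge mu$. If $k<N$, then also $\|\omega\|\ge me^{-\alpha d_{k+1}}$.*

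*(b) If $U<k$ and $u\le u_0$, then $u\le(1+\epsilon)\alpha\sqrt k\,\|\omega\|$.*

*(c) Suppose $U>k$ and $u\le u_0$. Let $D=\alpha^{-1}\log(1/u)+R$, and let $j$ count the indices $i>k$ with $d_i<D$. Then $j\ge1$ and $u\le(1+\epsilon)\sqrt j\,\|\omega\|$.*

*Proof.* Since $P_i\le P_i^\alpha$,
$$\min(P_i^\alpha,1-P_i^\alpha)\le2P_i^\alpha(1-P_i^\alpha)\le2\omega_i.\tag{7}$$
Rounding each $P_i^\alpha$ to the nearest integer shows that $u\le2\sqrt N\|\omega\|$. If $k<N$, then $(k+1)P_{k+1}^\alpha\le k+1/2$, so $1-P_{k+1}\ge1/(2N)$. Also $P_{k+1}\ge e^{-d_{k+1}}/2$. This proves (a).

Put $\vartheta=(1+\epsilon)^{-1/2}$. By (7), there is $\omega_0>0$ such that, whenever $\|\omega\|\le\omega_0$, exactly the first $k$ of the numbers $P_i^\alpha$ round to 1, and
$$P_i\ge\vartheta\quad(i\le k),\qquad1-P_i\ge\vartheta\quad(i>k).$$
Take $u_0=\min(\alpha\omega_0,1/4)$, and take $R$ with $1-Ne^{-\alpha R}\ge\vartheta$.

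Part (b) is immediate if $\|\omega\|>\omega_0$. Otherwise, concavity gives $1-P_i^\alpha\le\alpha\omega_i/P_i$, and so
$$u\le\sum_{i\le k}(1-P_i^\alpha)\le\vartheta^{-1}\alpha\sqrt k\,\|\omega\|.$$

For (c), each $i>k+j$ has $P_i^\alpha\le e^{-\alpha D}=ue^{-\alpha R}$. Since $u\le\sum_{i>k}P_i^\alpha$, we obtain
$$\vartheta u\le\sum_{k<i\le k+j}P_i^\alpha.$$
Thus $j\ge1$, which settles the case $\|\omega\|>\omega_0$. Otherwise, the last sum is at most $\vartheta^{-1}\sqrt j\,\|\omega\|$. ∎

**The potential.** Suppose $\epsilon>0$ and $a_1,\dots,a_N>0$ satisfy $(1+\epsilon)\lambda<1$ and
$$A_j:=\sum_{i\le j}a_i\ge(1+\epsilon)\tau\sqrt j\,\Big(\sum_{j<i\le N}a_i^2\Big)^{1/2}\qquad(1\le j\le N).\tag{8}$$
For $0\le k<N$ and $n=N-k$, define
$$V_k=\frac1{A_n}\sum_{i=1}^na_id_{k+i},\qquad\rho_n=\frac{(\sum_{i\le n}a_i^2)^{1/2}}{A_n}\le1,\qquad\lambda_k=(1+\epsilon)\alpha\tau\sqrt k\,\rho_n<1.$$
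Thus $V_k$ is a weighted mean of the $n$ largest depths, and $d_{k+1}\le V_k$.

*Stage $k$* is the time interval on which $|U-k|\le1/2$. The flow visits stages in increasing order, starting with one that contains $t=0$. Let $v_k$ be the value of $V_k$ when stage $k$ begins.

**Lemma B.3 (One stage).** *Throughout stage $k<N$,*
$$V_k\le\frac{v_k}{1-\lambda_k}+O(1).\tag{9}$$
*The stage lasts for time $O(e^{\alpha M})$, where $M$ is the supremum of $d_{k+1}$ during the stage.*

*Proof.* Use $U$ as the time variable and write $u=|U-k|$. By (5) and (6),
$$\alpha\frac{dV_k}{dU}\le\frac{\tau\rho_n}{\|\omega\|}.\tag{10}$$
By Lemma B.2(a), the parts of the stage with $u\ge u_0$ add only $O(1)$ to $V_k$. We now treat three phases in order. Each estimate holds for as long as the flow remains in the stage.

*Approaching $U=k$.* For $U<k$ and $u\le u_0$, Lemma B.2(b) bounds the right side of (10) by $\lambda_k/u$. Hence, while $U<k$,
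$$\alpha V_k\le\alpha v_k+\lambda_k\log(1/u)+O(1).\tag{11}$$
This proves (9) for $u\ge u_*:=e^{-\alpha v_k/(1-\lambda_k)}$. By (11) and Lemma B.2(a),
$$1/\|\omega\|=O(e^{\alpha V_k})=O(e^{\alpha v_k}u^{-\lambda_k}).$$
The integral of this bound over $0<u<u_*$ is $O(1)$. By (10), the rest of the approach adds $O(1)$ to $V_k$.

*Crossing.* Start at the first moment of the stage with $U\ge k$. Put $h=e^{-\alpha d_{k+1}}$, and let $h_0$ be its value at that moment. Lemmas 2.1 and B.2(a) give a constant $B\ge1$ with $\|df/dU\|\le B/h$. Consequently $|dh/dU|\le B$.

Let $U$ increase by $h_0/(2B)$. During this increase, $h\ge h_0/2$, so $f$ moves a distance of at most 1. At its end, $u\ge h_0/(2B)$. The level $D$ of Lemma B.2(c) therefore satisfies $D\le d_{k+1}+O(1)$ at that time.

*Leaving.* Define
$$W=\frac1{A_n}\sum_{i=1}^na_i\max(d_{k+i},D).$$
Always $V_k\le W$, and at the end of the crossing $W\le V_k+O(1)$. While $u\le u_0$, equation (5) and Lemma B.2(c) give
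$$\dot D=-\frac{\nu\|\omega\|}u\le-\frac\nu{(1+\epsilon)\sqrt j}.$$
Using (6) and (8),
$$A_n\dot W=A_j\dot D+\sum_{j<i\le n}a_i\dot d_{k+i}\le\nu\left[-\frac{A_j}{(1+\epsilon)\sqrt j}+\tau\Big(\sum_{j<i\le n}a_i^2\Big)^{1/2}\right]\le0.$$
This completes the proof of (9), and in particular $M<\infty$.

By (5) and Lemma B.2(a), the duration of the stage is at most a constant times
$$\int_0^{1/2}\frac{du}{\max(u,e^{-\alpha M})^2}\le2e^{\alpha M}.\qquad∎$$

**Choosing the coefficients.** Take $a_i=i^\gamma-(i-1)^\gamma$, so that $A_j=j^\gamma$. By Cauchy–Schwarz on each unit interval and (3),
$$\sum_{j<i\le N}a_i^2<\int_j^\infty\gamma^2s^{2\gamma-2}\,ds=\tau^{-2}j^{2\gamma-1}.$$
So (8) holds for small $\epsilon$. We also require $1-(1+\epsilon)\lambda\ge(1-\lambda)/2$. The case $j=1$ gives $\rho_n\le\sqrt{1+\tau^{-2}}\,n^{-\gamma}$. Moreover, $\rho_n<1$ for $n\ge2$.

**Passing to the next stage.** The sequence $a_i=\int_0^1\gamma(i-1+s)^{\gamma-1}ds$ is log-convex, since it is an integral of log-convex sequences. So both $a_{i+1}/a_i$ and $d_{k+1+i}$ are nondecreasing in $i$. For $n=N-k\ge2$, Chebyshev's sum inequality with weights $a_i/A_{n-1}$ gives
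$$A_nV_k\ge\sum_{i=1}^{n-1}a_{i+1}d_{k+1+i}\ge(A_n-1)V_{k+1}.$$
Since $\lambda_k\le\rho_n$, Lemma B.3 now yields
$$v_{k+1}\le\frac{v_k}{(1-n^{-\gamma})(1-\rho_n)}+O(1).\tag{12}$$

In the first stage visited, $v_k\le L$. In stage $N-1$, the factor in (9) is at most $2/(1-\lambda)$. Therefore, in every stage $k<N$,
$$V_k\le\frac{2\Pi_N}{1-\lambda}L+O(1),\qquad\Pi_N=\prod_{n=2}^N\frac1{(1-n^{-\gamma})(1-\rho_n)}.$$
The bounds on $\rho_n$ imply $\log\Pi_N\lesssim\sum_{n\le N}n^{-\gamma}\lesssim N^\beta$. By Lemma B.3, stage $N$ is reached in time $O\big(p_0^{-2\alpha\Pi_N/(1-\lambda)}\big)$.

In stage $N$, we have $\dot U=\Omega((N-U)^2)$. After $O(1)$ further time, $N-U\le1-\delta^\alpha$. This inequality persists, and it forces $P_i\ge\delta$ for all $i$. Hence $\Gamma\le2\Pi_N+o(1)$. ∎

### B.5 Proof of Theorem 3.4: The density-estimation pole

Here $\omega_i=1-P_i$. In this subsection we order the examples from deepest to shallowest and use the decreasing sequence $\tilde a_i=i^\beta-(i-1)^\beta$. Its first $n$ terms have mean $n^{-\gamma}$.

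Put $e^{(n)}=(\tilde a_i-n^{-\gamma})_{i\le n}$. By (3), $\beta^2/(1-2\gamma)=1+\tau^{-2}$. Cauchy–Schwarz on each unit interval then gives
$$\|e^{(n)}\|^2\le1+\int_1^n\beta^2s^{-2\gamma}ds-n^{1-2\gamma}=\frac{n^{1-2\gamma}-1}{\tau^2}.\tag{13}$$

**Lower bound.** Let $\mu=\sin^2\phi$, let $R$ be a large constant, and start from $P_i=p_0$ for all $i$. For $n=N,\dots,1$, *leg $n$* fixes the logits with index above $n$. It moves the first $n$ logits in the direction
$$v_i=1-\mu n^\gamma\tilde a_i=\cos^2\phi-\mu n^\gamma e_i^{(n)}$$
until $f_n=-R$. The largest entry of $v$ is $v_n\ge\cos^2\phi>0$, so the leg ends. If $n\ge2$, we then run the free flow until $f_n=R$, which changes each logit by $O(1)$.

Both moves preserve $f_1\le\dots\le f_n$. On leg $n$, therefore, each coordinate of $\omega$ is within $e^{-R}$ of the indicator vector of $\{1,\dots,n\}$. By (13), the angle between $v$ and that vector has tangent
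$$\frac{\mu n^\gamma\|e^{(n)}\|}{\sqrt n\cos^2\phi}<\tau.$$
For large $R$, we have thus defined a route.

At the end of leg $n$, induction gives $f_i=-Lm_n(\tilde a_i-\tilde a_n)+O(1)$ for $i\le n$, where
$$m_N=\frac{\mu N^\gamma}{1-\mu N^\gamma\tilde a_N}\ge\mu N^\gamma,\qquad\frac{m_n}{m_{n+1}}=1+\frac{\mu n^\gamma(\tilde a_n-\tilde a_{n+1})}{1-\mu n^\gamma\tilde a_n}>1.$$
Up to relative errors $\lesssim1/n$, we have $\tilde a_n=\beta n^{-\gamma}$ and $\tilde a_n-\tilde a_{n+1}=\beta\gamma n^{-\gamma-1}$. By (3), $\mu\beta^2=1-2\gamma$ and $1-\mu\beta=\gamma/\beta$. Hence
$$\left|\frac{m_n}{m_{n+1}}-1-\frac{1-2\gamma}n\right|\lesssim n^{-2},\qquad\text{so}\qquad m_2\gtrsim N^\gamma N^{1-2\gamma}=N^\beta.$$

For large $L$, leg 1 has length $\gtrsim N^\beta L$, and $f_1\le-R$ on the whole route. Apply Lemma B.1, with $R$ large enough that $\sigma(1-R)<\delta$ and that $\|\omega\|\le2$ within distance 1 of leg 1. The flow covers that leg at speed at most $2cC/N$. Thus $T\gtrsim N^{1+\beta}L/c^2$.

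**Upper bound.** Take any sequence of admissible flows with $L\to\infty$. Set $s_1=2N^{1+\beta}/c^2$ and
$$h_i^L(s)=-L^{-1}\log P_i(Ls),\qquad0\le s\le s_1.$$
The derivatives $\dot h_i^L=-\omega_i\dot f_i$ are uniformly bounded, and $0\le h_i^L(0)\le1$. Along a subsequence, $h^L$ converges uniformly to a Lipschitz function $h\ge0$.

Fix an interior point $s$ at which $h$ is differentiable and nonzero. Let $S=\{i:h_i(s)>0\}$ and $n=|S|$. Coordinates outside $S$ attain a minimum at $s$, so their derivatives vanish. Near $s$, we have $\omega_i\to1$ uniformly for $i\in S$.

Put $\chi^L=-\sum_i\dot h_i^L=\nu\|\omega\|$. Let $e$ be supported on $S$ with $\sum_ie_i=0$, so that $\langle e,\omega\rangle=o(1)$. Lemma 2.1 gives, uniformly near $s$,
$$\chi^L\ge\frac{c^2n}N-o(1),\qquad\langle e,\dot h^L\rangle\le\frac{\tau\|e\|}{\sqrt n}\chi^L+o(1).$$
Integrate over a short interval starting at $s$, let $L\to\infty$, and then shrink the interval. Both inequalities pass to $h$ and $\chi=-\sum_i\dot h_i$ at $s$, with no error terms.

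Let $V=\sum_i\tilde a_ih_{(i)}$, where $h_{(1)}\ge\dots\ge h_{(N)}$. By (13), almost everywhere on $\{V>0\}$,
$$\dot V\le-\chi\Big(n^{-\gamma}-\sqrt{n^{-2\gamma}-n^{-1}}\Big)\le-\frac{\chi\,n^{\gamma-1}}2\le-\frac{c^2}{2N}.$$
Since $V(0)\le N^\beta$, we get $h(s_1)=0$.

The sequence of flows was arbitrary, so $-\sum_i\log P_i(Ls_1)=o(L)$ uniformly over models. While this decreasing sum exceeds $\log(1/\delta)$, some weight is at least $1-\delta^{1/N}$. The sum then falls at a rate bounded away from zero, and so reaches $\log(1/\delta)$ within $o(L)$ further time. Therefore
$$T_1^*(p_0)\le(2+o(1))\,N^{1+\beta}L/c^2.\qquad∎$$

### B.6 Constant kernels, two examples, and discrete steps

*Proof of Proposition 3.5.* Both lower bounds follow from Theorem 3.2(3).

For the upper bound in part 1, let $K$ be constant. Fix a time $t_1$, and put $\ell=\log(2+t_1)$ and $f^\circ=f(0)+(L+\ell)\mathbf 1$. Then $f_i^\circ\ge\ell$ for all $i$. Since $w(x)\le e^{-x}$,
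$$\frac d{dt}\,\frac12(f-f^\circ)^\top K^{-1}(f-f^\circ)=\frac1N\sum_i\omega_i(f_i-f_i^\circ)\le e^{-\ell}.$$
Integrating and using (2), we obtain
$$\|d(t)\|\le\|f(t)-f^\circ\|\le\frac Cc\sqrt N(L+\ell)+\sqrt2\,C\qquad(t\le t_1).\tag{14}$$

Let $n_0=\lceil8C^2/(c\tau)^2\rceil$. Take $t_1$ to be the first time at which $U\ge N-n_0+1/2$. This time may be zero, and it is finite by Appendix B.4. Every earlier stage has $k\le N-n_0$, and so $d_{k+1}\le\|d\|/\sqrt{n_0}$.

Because $\lambda<1$, we have $\alpha\sqrt N\le\sqrt2/\tau$. The duration bound of Lemma B.3 and (14) now give
$$\ell\le\frac{\alpha C\sqrt N}{c\sqrt{n_0}}(L+\ell)+O(1)\le\frac{L+\ell}2+O(1).$$
So $\ell\le L+O(1)$, and all depths up to time $t_1$ are at most $2(C/c)\sqrt NL+O(1)$. By (9) and (12), the remaining stages multiply this bound on $V_k$ by at most $2\Pi_{n_0}/(1-\lambda)$. Since $n_0$ depends only on $C/c$, Lemma B.3 gives $\Gamma\lesssim\sqrt N$.

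For part 2, use the coefficients $a_1=(1+\epsilon)\tau$ and $a_2=1$, which satisfy (8). Since $\lambda_0=0$, we have $V_0\le L+O(1)$ in stage 0. As $V_1=d_2$, it follows that $v_1\le(1+a_1)L+O(1)$. Lemma B.3 gives
$$\log T\le\frac{\alpha(1+(1+\epsilon)\tau)}{1-(1+\epsilon)\lambda}L+O(1).$$
Let $p_0\to0$ and then $\epsilon\to0$. ∎

*Proof of Corollary 3.6.* Interpolate the iterates linearly, spending time $\eta$ on each step. Within a step, the logits and their Jacobian change by $O(\eta)$, with constants that may also depend on the Lipschitz constant. Each weight therefore changes by a factor $1+O(\eta)$. If $K$ is the kernel at the start of the step, then
$$N\dot f(t)=K\omega(t)+O(\eta\|\omega(t)\|).$$
For small $\eta$, the interpolated path satisfies the conclusion of Lemma 2.1 with $(c',C')$. The upper bounds in Appendices B.4 and B.5 use no other property of the flow. They hold at all later times, and so they hold at the next iterate. ∎

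## C Limitations and Future Directions

**Limitations.** The results are worst-case statements about exact gradients, and we report no experiments. Condition (2) requires the $N$ gradients to be linearly independent. We take $p_0\to0$ with the other parameters fixed, so how small $p_0$ must be depends on $N$ and $q$. Theorem 3.3 determines $\log\Gamma$ only up to constants depending on $C/c$. At $q=q_c$ we rule out polynomial bounds but do not determine the escape time.

**Future directions.** Below $q_c$, it remains to find the worst-case time for a prescribed fraction of the dataset to escape. It is also open how finitely many rollouts per prompt change the threshold and the exponent $\beta$ when the kernel is allowed to vary.
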